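# On the trade-off between length, range and sparsity of algebraic representatives of Bayesian nets

Claude

*Autonomous unpublished manuscript*

**Abstract.** The standard imset represents a Bayesian network (BN) structure over $n$ variables by a vector with at most $2n$ non-zero components, each taking up to $n$ values. Studený and Vomlel showed that a Möbius transformation turns it into a zero-one vector, which need not be sparse. We study how far this transformation can be improved. We consider all vector encodings of acyclic directed graphs, with no limit on the number of parents, in which every score equivalent decomposable function is affine. First, among the encodings of minimal length, the Möbius transform is the only zero-one one, up to symmetries of the cube. Second, we prove a lower bound on the worst-case number of non-zero components in terms of the length and the number $k$ of values per component. At minimal length, the bound is sharp up to an absolute constant for $2\le k\le n-2\sqrt{n\ln n}$. The optimum at this length is $\Theta(2^n/n^{k-2})$ for fixed $k$, and is polynomial iff $k\ge n-O(\sqrt{n\log n})$. At arbitrary length, the bound is sharp up to a polynomial factor if $\sqrt n\le k\le n$ or if at least $9n^52^{n/k}$ extra components are allowed. Third, for fixed $\varepsilon\in(0,1]$ and large $n$, we construct a unique zero-one representative with at most $(1+\varepsilon)2^n$ components and $O(n^2/\varepsilon)$ ones.

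*Keywords:* Structural learning Bayesian nets; Standard imset; Characteristic imset; Lattice width; Sparsity

## 1. Motivation

Learning a BN structure by maximizing a quality criterion becomes a linear optimization problem once the graphs are encoded by suitable vectors. One such vector is the *standard imset* $u_G$ of an acyclic directed graph $G$. Every score equivalent decomposable criterion is an affine function of $u_G$ [10], and the standard imsets are the vertices of a polytope $\mathsf P$ [14]. For $n$ variables, $\mathsf P$ has dimension $2^n-n-1$, but each $u_G$ has at most $2n$ non-zero components.

Studený and Vomlel [13] asked how thick $\mathsf P$ is, and proved that it has no lattice points except its vertices. Their proof uses a unimodular transformation $L$ which sends $\mathsf P$ into the unit cube. They then asked whether $L$, perhaps composed with another transformation, yields a simpler representative of a BN structure. This led to the *characteristic imset* $c_G=1-L(u_G)$ [12,5], on which much of the later polyhedral work rests [11,4,1].

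The zero-one values come at a price: $c_G$ may have $2^n-n-1$ non-zero components. The *family-variable* vectors of [7,3] are both zero-one and sparse, but they are about $n/2$ times longer. Thus each of the three encodings compared in [11] gives up one of three desirable properties: small length, few values and sparsity (see Table 1). We are not aware of an earlier result showing that such a loss is necessary.

**Table 1.** Encodings in which all score equivalent decomposable criteria are affine.

| Encoding | Length | Values per component | Non-zero components |
|---|---|---|---|
| Standard imset [10] | $2^n-n-1$ | $\le n$ | $\le 2n$ |
| Characteristic imset [12] | $2^n-n-1$ | $2$ | $\le 2^n-n-1$ |
| Family variables [7,3] | $n2^{n-1}$ | $2$ | $n$ |
| Section 5, fixed $k$ | $2^n-n-1$ | $\le k$ | $O(2^n/n^{k-2})$ |
| Section 6.1, large $n$ | $\le(1+\varepsilon)2^n$ | $2$ | $O(n^2/\varepsilon)$ |

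This paper shows that a loss is necessary and measures it. In Section 3, we examine the directions in which $\mathsf P$ is thin and deduce that $L$ is essentially unique. Section 4 gives lower bounds for arbitrary encodings, which need not be affine in $u_G$ or even constant on classes of equivalent graphs. Sections 5 and 6 give matching constructions in the ranges stated in the abstract. The optimal encodings of minimal length interpolate between $L$ and the identity, and their components are the interval sums which occur in the appendix of [13].

## 2. Basic concepts

### 2.1. Standard and characteristic imsets

Let $N$ be a set of $n\ge2$ variables and $\mathsf{DAGS}(N)$ the set of acyclic directed graphs over $N$. We write $\mathrm{pa}_G(i)$ for the parent set of a node $i$ and $\mathrm{fa}_G(i)=\{i\}\cup\mathrm{pa}_G(i)$ for its family. Put
$$\mathcal P_*=\{S\subseteq N;\ |S|\ge2\},\qquad d=|\mathcal P_*|=2^n-n-1 .$$
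The symbol $[\,\cdot\,]$ denotes the zero-one indicator of a statement, and $0^0=1$.

The components of a standard imset for $|S|\le1$ are linear functions of the others [13, Section 3.1], so we omit them. Then
$$u_G(S)=[S=N]+\sum_{i\in N}\big([S=\mathrm{pa}_G(i)]-[S=\mathrm{fa}_G(i)]\big),\qquad S\in\mathcal P_* .\tag{1}$$
Two graphs describe the same BN structure iff they have the same standard imset [10, Corollary 7.1]. Distinct nodes have distinct families, and some node has no parent. Hence (1) gives the following property.

**(U)** The imset $u_G$ has at most $n$ negative values, all equal to $-1$, and the sum of its positive values is at most $n$.

The transformation from [13] is $L(u)(S)=\sum_{T\supseteq S}u(T)$. Substituting (1), one gets the formula from [5, Theorem 3.2]:
$$c_G(S)=1-L(u_G)(S)=\sum_{i\in N}[\,i\in S\subseteq\mathrm{fa}_G(i)\,]\in\{0,1\}.\tag{2}$$

Let $O$ be the graph without arrows. Let $K_S$ be any acyclic directed graph which is complete on $S$ and has no other arrows. Then $c_O=0$ and $c_{K_S}(T)=[T\subseteq S]$. By triangularity, the constant $1$ and the $d$ functions $G\mapsto c_G(S)$ are linearly independent.

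We call a real function $f$ on $\mathsf{DAGS}(N)$ *affine* if it is an affine function of $u_G$. Such a function has a unique expression
$$f(G)=f(O)+\sum_{S\in\mathcal P_*}a_f(S)\,c_G(S).\tag{3}$$
Its *support* is the class $\mathcal A_f=\{S;\ a_f(S)\ne0\}$.

### 2.2. Encodings

**Definition 1.** An *encoding* is a mapping $G\mapsto x_G\in\mathbb R^I$ on $\mathsf{DAGS}(N)$, with $I$ finite, such that $u_G=\Psi(x_G)$ for some affine mapping $\Psi$ and all $G$.

- Its *length* is $|I|$ and its *redundancy* is $|I|-d$.
- It is *$k$-valued* if each component $G\mapsto x_G(\iota)$ takes at most $k$ distinct real values, which may depend on $\iota$.
- Its *weight* is the maximum, over $G$, of the number of non-zero components of $x_G$.

The existence of $\Psi$ says exactly that every score equivalent decomposable function of $G$ is an affine function of $x_G$. Indeed, these functions are affine in $u_G$ [10, Lemmas 8.3 and 8.7], and each $G\mapsto u_G(S)$ is one of them. The standard imsets affinely span $\mathbb R^{\mathcal P_*}$, so $\Psi$ is onto and the redundancy is non-negative.

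Let $s(n,k,r)$ be the least weight of a $k$-valued encoding with redundancy at most $r$. The standard imset is $n$-valued (see Lemma 1), so we assume throughout that
$$2\le k\le n,\qquad\text{and we put}\quad h=k-2 .$$
Our bounds use two quantities:
$$M=M(n,k)=\Big(\frac{2n}{n+h}\Big)^{n}\Big(\frac{2h}{n+h}\Big)^{h}=\max_{0\le z\le1}z^h(2-z)^n\ \ge1,$$
$$F=F(n,k,r)=\sum_{j=2}^n\frac{\binom nj}{r+\binom{j+h}{h}} .$$
All the encodings we construct are integer-valued and depend on $G$ only through $u_G$. They are therefore unique representatives of BN structures.

## 3. Thin directions of the standard imset polytope

For $S\in\mathcal P_*$ and $Z\subseteq N\setminus S$, consider the *interval sum*
$$\sigma_{S,Z}(G)=\sum_{T,\ S\subseteq T\subseteq N\setminus Z}u_G(T).$$
It equals $L(u_G)(S)$ for $Z=\emptyset$, and $u_G(S)$ for $Z=N\setminus S$. The inequality $\sigma_{S,Z}\ge-1$ appears in [13, Lemma 4]. We need the exact range.

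**Lemma 1.** *The function $\sigma_{S,Z}$ takes exactly $|Z|+2$ values. They are $0,1$ if $Z=\emptyset$, and $-1,0,\dots,|Z|$ otherwise.*

**Proof.** Put $U=S\cup Z$. The sum runs over the sets $T$ with $T\cap U=S$. In (1), the two terms of a node outside $U$ cancel, so
$$\sigma_{S,Z}(G)=[Z=\emptyset]+\sum_{i\in Z}[\mathrm{pa}_G(i)\cap U=S]-\sum_{i\in S}[\mathrm{fa}_G(i)\cap U=S].$$
The last sum is at most $1$, because two nodes counted in it would be parents of each other. All the listed values are attained: either give some nodes of $Z$ the parent set $S$, or give one node of $S$ the family $S$, and use no other arrows. □

The next lemma is a partial converse, valid for all affine functions.

**Lemma 2** (*isolation of a minimal set*). *Let $f$ be an affine function with at most $k$ values, and let $S$ be an inclusion-minimal set in $\mathcal A_f$. Then there is $Z\subseteq N\setminus S$ with $|Z|\le k-2$ which meets every set in $\mathcal A_f\setminus\{S\}$.*

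**Proof.** By the minimality of $S$, the set $N\setminus S$ meets every member of $\mathcal A_f\setminus\{S\}$. Let $Z$ be a minimal subset of $N\setminus S$ with this property. For each $z\in Z$ there is then $T\in\mathcal A_f$ with $T\cap Z=\{z\}$. Let $T_z$ be an inclusion-minimal such set. Fix $y\in S$ and put $T_y=S$. For every $i\in Z\cup\{y\}$, the only $T\in\mathcal A_f$ with $i\in T\subseteq T_i$ is $T_i$ itself.

Given $V\subseteq Z\cup\{y\}$, let $G_V$ be the graph in which each $i\in V$ has the family $T_i$ and the other nodes have no parents. It is acyclic: list $N\setminus(Z\cup\{y\})$ first, then $y$, then $Z$. By (2) and (3),
$$f(G_V)=f(O)+\sum_{i\in V}a_f(T_i).$$
Start with $V=\{i;\ a_f(T_i)<0\}$ and change the membership of the $|Z|+1$ nodes one at a time. Every change strictly increases the sum. Thus $f$ takes at least $|Z|+2$ values. □

**Corollary 1** (*uniqueness of $L$*). *An affine function with exactly two values has the form $\alpha+\beta c_G(S)$ for a single set $S$. Hence $\mathsf P$ has lattice width one in exactly $d$ directions, up to sign. Every zero-one encoding of length $d$ arises from $L(u_G)$ by permuting the components and replacing some components $x$ by $1-x$.*

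**Proof.** For $k=2$, Lemma 2 gives $Z=\emptyset$, so $\mathcal A_f=\{S\}$. This proves the first two claims. If the length is $d$, then $\Psi$ is bijective. The components of the encoding are therefore affine functions which, together with $1$, are linearly independent. Each is $c_G(S)$ or $1-c_G(S)$, and no set $S$ occurs twice. □

## 4. Lower bounds

The components of a redundant encoding need not be affine. However, if the encoding is sparse and its redundancy is small, then most of them are.

**Lemma 3.** *Consider an encoding of weight $s$ and redundancy at most $r$. There is a class $\mathcal D\subseteq\mathcal P_*$ with $|\mathcal D|\le4rs$ and an injection $S\mapsto\iota_S$ of $\mathcal P_*\setminus\mathcal D$ into $I$ such that the component $\iota_S$ is an affine function with $S$ in its support.*

**Proof.** Consider all vectors
$$x_G+x_H-x_{G'}-x_{H'}\quad\text{where}\quad c_G+c_H=c_{G'}+c_{H'} .\tag{4}$$
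They lie in the kernel of the linear part of $\Psi$, which has dimension at most $r$. Choose among them a basis of their span, and let $J\subseteq I$ be the set of indices at which some basis vector is non-zero. Then $|J|\le4rs$, and all the vectors (4) vanish outside $J$.

Fix $\iota\notin J$ and put $\psi(G)=x_G(\iota)-x_O(\iota)$. Taking $H=H'$ in (4) shows that $\psi(G)$ depends only on $c_G$. Let $G_{i|B}$ be the graph whose only arrows lead from the nodes of $B$ to $i$. If $G^-$ arises from $G$ by deleting the arrows into $i$, then (2) gives $c_G+c_O=c_{G^-}+c_{G_{i|\mathrm{pa}_G(i)}}$. Repeating this step, we obtain
$$\psi(G)=\sum_{i\in N}\psi(G_{i|\mathrm{pa}_G(i)}).$$
The usual argument (cf. [10] and [4, Lemma 5]) now shows that $\psi$ is affine. Put $m(S)=\psi(K_S)$, which vanishes for $|S|\le1$. Placing $i$ last in $K_{B\cup\{i\}}$ gives $\psi(G_{i|B})=m(B\cup\{i\})-m(B)$. By (1),
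$$\psi(G)=m(N)-\sum_{S\in\mathcal P_*}m(S)\,u_G(S).$$

Form the matrix whose rows are the coefficient vectors in (3) of the components outside $J$. The $d+1$ independent functions $1$ and $c_G(S)$ lie in the span of $1$ and all the components. Hence the matrix has rank at least $d-|J|$. Take a non-singular square submatrix of maximal order. A non-zero term in the expansion of its determinant gives the injection. □

We next define a random graph on which every affine function with few values is non-zero fairly often. Fix $p\in[0,1]$ and put each node into a set $B$ independently with probability $p$. Then draw independent fair bits $\xi_0$ and $\xi_i$, $i\notin B$. The graph $\Gamma_p$ is complete on $B$ if $\xi_0=1$, and has no arrows inside $B$ otherwise. A node $i\notin B$ has no children. Its parent set is $B$ if $\xi_i=1$, and is empty otherwise. Put
$$\pi_p(j)=(1-p)^h\big(p^j+j\,p^{j-1}(1-p)\big)\le1 .$$

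**Lemma 4.** *If $f$ is an affine function with at most $k$ values and $S\in\mathcal A_f$, then $\Pr(f(\Gamma_p)\ne0)\ge\frac12\pi_p(|S|)$.*

**Proof.** By (2), the value $c_{\Gamma_p}(T)$ is $\xi_0$ if $T\subseteq B$, is $\xi_i$ if $T\setminus B=\{i\}$, and is $0$ otherwise. Therefore
$$f(\Gamma_p)=f(O)+\xi_0\sum_{T\subseteq B}a_f(T)+\sum_{i\notin B}\xi_i\sum_{T,\ T\setminus B=\{i\}}a_f(T).\tag{5}$$
Choose a minimal set $S'\in\mathcal A_f$ with $S'\subseteq S$, and let $Z$ be given by Lemma 2 for $S'$.

Suppose that $B\cap Z=\emptyset$ and $|S'\setminus B|\le1$. Then $S'$ is the only member of $\mathcal A_f$ contained in $B\cup S'$. Thus one of the bits has the coefficient $a_f(S')\ne0$ in (5). Given $B$ and the other bits, at least one value of this bit makes (5) non-zero.

The two conditions on $B$ are independent, because $Z\cap S'=\emptyset$. They hold together with probability at least $(1-p)^h\Pr(|S\setminus B|\le1)=\pi_p(|S|)$. □

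**Theorem 1.** *For all $2\le k\le n$ and $r\ge0$,*
$$s(n,k,r)\ge\frac{(k-1)M-n-1}{4r+2}\qquad\text{and}\qquad s(n,k,r)\ge\frac{F}{4n^2}.$$

**Proof.** Take a $k$-valued encoding of weight $s$ and redundancy at most $r$. The expected number of non-zero components of $x_{\Gamma_p}$ is at most $s$. Lemmas 3 and 4 give
$$2s\ge\sum_{S\in\mathcal P_*\setminus\mathcal D}\pi_p(|S|)\quad\text{for every }p\in[0,1],\qquad|\mathcal D|\le4rs.\tag{6}$$

For the first bound, take $p=(n-h)/(n+h)$. Then $n(1-p)=h(1+p)$ and $(1-p)^h(1+p)^n=M$, so
$$\sum_{S\in\mathcal P_*}\pi_p(|S|)=(1-p)^h\big((1+p)^n+n(1-p)(1+p)^{n-1}-n-1\big)\ge(h+1)M-n-1 .$$
The sets in $\mathcal D$ contribute at most $4rs$ to this sum, and the bound follows from (6).

For the second bound, fix $2\le j\le n$ and take $p=j/(j+h)$. The binomial distribution with parameters $j+h$ and $p$ has a mode at $j$ and at most $2n$ values. Hence
$$\pi_p(j)\ge p^j(1-p)^h\ge\frac1{2n\binom{j+h}h}.$$
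Keeping only the sets of size $j$ in (6), we get
$$\binom nj\le4rs+4ns\binom{j+h}h\le4ns\Big(r+\binom{j+h}h\Big).$$
Each term of $F$ is thus at most $4ns$. □

## 5. Encodings of minimal length

### 5.1. Interval transformations

Choose a set $Z_S\subseteq N\setminus S$ for every $S\in\mathcal P_*$. The sum $\sigma_{S,Z_S}(G)$ consists of $u_G(S)$ and some values of $u_G$ at strict supersets of $S$. Therefore the *interval transformation*
$$u_G\mapsto\big(\sigma_{S,Z_S}(G)\big)_{S\in\mathcal P_*}$$
has a triangular integer matrix with unit diagonal. Like $L$, it is invertible and preserves lattice points in both directions.

We choose the sets $Z_S$ at random. For later use, we allow this to be done on some levels only. Let $Y\subseteq\{2,\dots,n\}$.

- If $|S|\in Y$, let $Z_S$ be a uniformly random subset of $N\setminus S$ of size $\min\{h,n-|S|\}$. These choices are independent.
- If $|S|\notin Y$, let $Z_S=N\setminus S$.

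By Lemma 1, the components with $|S|\in Y$ take at most $k$ values. Define the *load* of $T\in\mathcal P_*$ and its expectation by
$$\lambda(T)=|\{S;\ |S|\in Y,\ S\subseteq T\subseteq N\setminus Z_S\}|,\qquad\mu(T)=\mathbb E\,\lambda(T).$$
For any graph $G$, the number of non-zero components with $|S|\in Y$ is at most
$$\sum_{T,\ u_G(T)\ne0}\lambda(T).\tag{7}$$

**Lemma 5.** *Let $T\in\mathcal P_*$ and $a=n-|T|$. If $a<h$ then always $\lambda(T)\le1$. If $a\ge h$ then*
$$\mu(T)=\sum_{j\in Y,\ j\le n-a}\frac{\binom{n-a}j\binom ah}{\binom{n-j}h}\ \le\ \sum_{j\in Y}\frac{\binom nj}{\binom{j+h}h}.\tag{8}$$
*Moreover, the sets $Z_S$ can be chosen so that $\lambda(T)\le2\mu(T)+n$ for all $T\in\mathcal P_*$.*

**Proof.** If $a<h$ and $S$ is counted in $\lambda(T)$, then $|Z_S|<h$. Hence $Z_S=N\setminus S$ and $S=T$. If $a\ge h$, a subset of $T$ of size $j\in Y$ is counted with probability $\binom ah/\binom{n-j}h$. The inequality in (8) follows from
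$$\binom{n-a}j\binom ah\le\binom n{j+h}\qquad\text{and}\qquad\binom n{j+h}\binom{j+h}h=\binom nj\binom{n-j}h .$$

The load is a sum of independent indicators, so $\mathbb E\,e^{\lambda(T)}\le e^{(e-1)\mu(T)}\le e^{2\mu(T)}$. By Markov's inequality, $\Pr(\lambda(T)>2\mu(T)+n)\le e^{-n}$. There are fewer than $2^n$ sets $T$, so a suitable choice exists. □

### 5.2. The optimal weight

**Theorem 2.** *For all $2\le k\le n$,*
$$\tfrac12\big((k-1)M-n-1\big)\ \le\ s(n,k,0)\ \le\ 80(k-1)M+2n^2 .$$
*The upper bound is achieved by an interval transformation.*

**Proof.** The lower bound is in Theorem 1. For $k=2$ we have $M=2^n$, and $L$ gives the upper bound.

Let $h\ge1$ and apply Lemma 5 with $Y=\{2,\dots,n\}$. For integers $t\ge0$, put
$$e_t=7M\quad\text{if }t<2h,\qquad e_t=\sqrt{8h}\,M\binom th2^{-t}\quad\text{if }t\ge2h .$$
The sequence $\binom th2^{-t}$ is non-increasing for $t\ge2h$. Thus Lemma 5 and the estimate in Appendix A (Lemma 6) show that $\mu(T)\le e_t$ whenever $n-|T|\ge t$. Since $\sum_{t\ge h}\binom th2^{-t}=2$,
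$$\sum_{t\ge0}e_t\le14hM+2\sqrt{8h}\,M\le20hM .$$

Given $G$, order its nodes consistently with the arrows. If $t$ nodes come after $i$, then both $\mathrm{pa}_G(i)$ and $\mathrm{fa}_G(i)$ omit at least $t$ nodes. By (1), the only other set that can occur in (7) is $N$, and $\lambda(N)\le1$. The weight is therefore at most
$$1+2\sum_{t=0}^{n-1}(2e_t+n)\le1+80hM+2n^2\le80(k-1)M+2n^2.\qquad\square$$

**Corollary 2.** *As $n\to\infty$, the following hold.*

(a) *$s(n,k,0)=\Theta(kM)$, with absolute constants, for $2\le k\le n-2\sqrt{n\ln n}$.*

(b) *For each fixed $k\ge2$, $s(n,k,0)=\Theta(2^n/n^{k-2})$.*

(c) *For $k=k(n)$, the weight $s(n,k,0)$ is bounded by a polynomial in $n$ iff $n-k=O(\sqrt{n\log n})$.*

**Proof.** With $p=(n-h)/(n+h)$,
$$\frac{\ln M}{n+h}=\frac{1+p}2\ln(1+p)+\frac{1-p}2\ln(1-p)=\sum_{m\ge1}\frac{p^{2m}}{2m(2m-1)} .$$
The series lies between $p^2/2$ and $p^2$, so
$$\frac{(n-h)^2}{4n}\le\ln M\le\frac{(n-h)^2}{n}.$$
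Together with Theorem 2, this gives (c). In the range of (a) it gives $M\ge n$, and also $M\ge e^{n/16}$ if $k\le n/2$. Hence $kM=\Omega(n^2)$ throughout that range, and the additive terms in Theorem 2 are absorbed. For fixed $h$, we have $M\sim2^n(2h/(en))^h$, which gives (b). □

Part (c) says that the large range of the standard imset is unavoidable. Every encoding of the same length and of polynomial weight has a component with $(1-o(1))\,n$ or more values.

**Remark.** The sets $S\cup Z_S$ cover $\mathcal P_*$ from above within distance $h$. Such systems are the asymmetric covering codes of Cooper, Ellis and Kahng [2], who showed that their least size is $\Theta(2^n/n^h)$ for fixed $h$. Their result is the closest relative of Corollary 2(b). The quantity minimized here is the load rather than the size, and our lower bound assumes no covering structure.

## 6. Encodings with redundancy

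By (U), only the positive values of $u_G$ can be large. List the sets with $u_G(S)>0$, repeating each $u_G(S)$ times. This *positive list* has at most $n$ terms. We will replace each term by a block of sets containing it, record the block in an extra component, and subtract the other members of the block. If the blocks overlap little, all the components stay small.

Serving repeated requests through almost disjoint blocks is the idea behind batch codes [6]. Finite geometries have been used for that purpose in [9].

### 6.1. An explicit example

**Theorem 3.** *For every prime $q\ge4n$ there is a zero-one encoding with redundancy at most $4n2^n/q+4nq^2$ and weight at most $n(q+1)$. Its non-zero components can be listed from $G$ in time polynomial in $n$ and $q$.*

**Proof.** Read a set $S\in\mathcal P_*$ as an integer below $2^n$ and write this integer in base $q$. This identifies the sets with distinct points in $\lceil2^n/q^3\rceil$ disjoint copies of $\mathbb F_q^3$. Call a line *admissible* if its direction is $(1,\tau,\tau^2)$ with $\tau\in\{0,\dots,4n-1\}$. Any three of these directions are linearly independent. There are $4nq^2$ admissible lines in each copy.

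Let $P_1,\dots,P_\ell$ be the positive list of $u_G$, sorted in a fixed order. For $t=1,\dots,\ell$, choose the first admissible line through $P_t$ which

- contains no other point $Q$ with $u_G(Q)\ne0$, and
- has no point except possibly $P_t$ in common with the lines chosen earlier.

The first condition excludes fewer than $2n$ directions. An earlier line through $P_t$ excludes one direction. Any other earlier line in the same copy spans a plane with $P_t$, and so excludes at most two directions. Fewer than $4n$ directions are excluded in total, so the choice is possible.

The encoding has a component $w_G(\Lambda)=[\Lambda\text{ is chosen}]$ for each admissible line $\Lambda$, and a component
$$x_G(Q)=\sum_{\Lambda\ni Q}w_G(\Lambda)-u_G(Q)$$
for each $Q\in\mathcal P_*$. This formula expresses $u_G$ linearly in $(w_G,x_G)$.

If $u_G(Q)>0$, exactly $u_G(Q)$ chosen lines pass through $Q$, so $x_G(Q)=0$. If $u_G(Q)=-1$, none does, so $x_G(Q)=1$. If $u_G(Q)=0$, at most one does. Thus the encoding is zero-one, and it has at most $\ell+\ell(q-1)+n\le n(q+1)$ ones. The procedure inspects at most $4n^2$ lines of $q$ points each. □

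Fix $0<\varepsilon\le1$ and take a prime $q$ between $8n/\varepsilon$ and $16n/\varepsilon$. For large $n$, we obtain a unique zero-one representative of length at most $(1+\varepsilon)2^n$ with at most $17n^2/\varepsilon$ ones. For comparison, writing the entries of $u_G$ in binary takes length of order $2^n\log n$.

For $q\le2^{n/3}$, the redundancy in Theorem 3 is at most $8n2^n/q$. By Theorem 1, every zero-one encoding with this redundancy has weight $\Omega(q/n)$. The example is therefore optimal within a factor $O(n^2)$.

### 6.2. The general trade-off

**Theorem 4.** *Let $2\le k\le n$. If $k\ge\sqrt n$ or $r\ge9n^52^{n/k}$, then*
$$\frac{F}{4n^2}\ \le\ s(n,k,r)\ \le\ 150\,n^7F+3n^2 .$$

**Proof.** The lower bound is in Theorem 1. For the upper bound we distinguish two cases.

*Case 1: $r\ge9n^52^{n/k}$.* Put
$$Y=\Big\{j\in\{2,\dots,n\};\ \binom{j+h}h>r\Big\},\qquad\mathcal X=\{S\in\mathcal P_*;\ |S|\notin Y\}.$$
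By the definition of $F$, we have $|\mathcal X|\le2rF$, and the right-hand side of (8) is at most $2F$. Take the interval transformation from Lemma 5. By (7) and (U), at most $2n(4F+n)$ of its components with $|S|\in Y$ are non-zero. Its other components are the values $u_G(Q)$, $Q\in\mathcal X$, which we now replace.

Put $m=\lfloor r/n^3\rfloor$. Then $m\ge8n^22^{n/k}$ and $m\ge r/(2n^3)$. A *scheme* is a sequence of $n$ mappings $g_1,\dots,g_n:\mathcal X\to\{1,\dots,m\}$. Given a standard imset $u$, let $P_1,\dots,P_\ell$ be the part of its sorted positive list which lies in $\mathcal X$. A *collision at* $Q\in\mathcal X$ is an index $t\le\ell$ with $P_t\ne Q$ and $g_t(P_t)=g_t(Q)$. The scheme is *good* for $u$ if

(i) there are at most $k-1$ collisions at each $Q$,

(ii) there is no collision at any $Q$ with $u(Q)=-1$, and

(iii) the total number of collisions is at most $4n|\mathcal X|/m$.

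For a uniformly random scheme, (i) fails with probability at most $2^n(n/m)^k\le1/8$. Condition (ii) fails with probability at most $n^2/m\le1/8$. By Markov's inequality, (iii) fails with probability at most $1/4$. So a random scheme is good for $u$ with probability at least $1/2$. There are at most $3^{\binom n2}<2^{n^2}$ standard imsets. Hence there are $n^2$ schemes $g^1,\dots,g^{n^2}$ which include a good one for every standard imset.

Introduce $n^3m\le r$ zero-one components $w_G(b,t,v)$, where $b\le n^2$, $t\le n$ and $v\le m$. Put $w_G(b,t,v)=1$ iff $g^b$ is the first good scheme for $u_G$, $t\le\ell$ and $v=g^b_t(P_t)$. Replace $u_G(Q)$, $Q\in\mathcal X$, by
$$x_G(Q)=\sum_{b,t}w_G\big(b,t,g^b_t(Q)\big)-u_G(Q).$$
The replaced components can be recovered linearly, so we still have an encoding. The value $x_G(Q)$ is the number of collisions at $Q$ plus $[u_G(Q)=-1]$. By (i) and (ii), it lies in $\{0,\dots,k-1\}$. By (iii), the weight is at most
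$$2n(4F+n)+2n+\frac{4n|\mathcal X|}m\le8nF+3n^2+16n^4F\le17n^4F+3n^2 .$$

*Case 2: $k\ge\sqrt n$ and $r<9n^52^{n/k}$.* We use no extra components. Put $F_0=F(n,k,0)$. Lemma 5 with $Y=\{2,\dots,n\}$ and (7) give $s(n,k,r)\le2n(2F_0+n)$. It is enough to show that $F_0\le37n^6F$.

If $k>n/2$, then $r<36n^5$, and the inequality holds term by term. Let $k\le n/2$. The terms of $F_0$ equal $\binom{n+h}{j+h}/\binom{n+h}h$, so a largest one has $j=\lceil(n-h)/2\rceil$. This $j$ satisfies $j\ge n/4+1\ge\sqrt n$, and
$$\binom{j+h}h\ge2^{\min\{j,h\}}\ge2^{\sqrt n-2}\ge\tfrac14\,2^{n/k}>\frac r{36n^5}.$$
The corresponding term of $F$ is therefore at least $(F_0/n)/(37n^5)$. □

By Lemma 1, the number of components of the standard imset which take more than $k$ values is
$$\rho(n,k)=\sum_{j=2}^{n-k+1}\binom nj .$$
Up to a polynomial factor, this is the redundancy needed for polynomial weight.

**Corollary 3.** *Fix $0<\varepsilon\le1/2$. Let $k=k(n)$ and $r=r(n)$, with $2\le k\le(1-\varepsilon)n$. Then $s(n,k,r)$ is bounded by a polynomial in $n$ iff $r\ge\rho(n,k)/n^{O(1)}$ for large $n$. In particular, for $k\le n/2$ the condition is $r\ge2^n/n^{O(1)}$.*

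**Proof.** Suppose that $r\ge\rho(n,k)/n^{O(1)}$. The terms of $F$ with $j\ge n-h$ are at most $1$, so $F\le\rho(n,k)/r+n$ is polynomially bounded. Theorem 4 applies for large $n$, because $k<\sqrt n$ implies $r\ge2^n/n^{O(1)}$.

Conversely, suppose that the weight is polynomially bounded. By Theorem 1, $F\le n^c$ for a constant $c>0$. Put
$$j_0=\min\{\lfloor n/2\rfloor,\,n-h\},\qquad t=\lceil C\ln n\rceil,\qquad j=j_0-t,$$
where $C$ is a sufficiently large constant depending on $c$ and $\varepsilon$. For large $n$, we have $j\ge\varepsilon n/2$ and $j+h\le n-t$. Hence
$$\frac{\binom nj}{\binom{j+h}h}\ge\frac{\binom nj}{\binom{n-t}j}\ge(1-\varepsilon/2)^{-t}\ge2n^c .$$
Since the $j$th term of $F$ is at most $n^c$, it follows that $r\ge\binom nj/(2n^c)$. Finally,
$$\binom nj\ge(\varepsilon/2)^t\binom n{j_0}\ge(\varepsilon/2)^t\,\frac{\rho(n,k)}n=\frac{\rho(n,k)}{n^{O(1)}}.\qquad\square$$

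## 7. Conclusions

The transformation $L$ of [13] cannot be improved as a zero-one encoding of minimal length, since it is the only one up to symmetries of the cube. For fixed $k$, each further value reduces the optimal weight by a factor of order $n$. Polynomial weight at minimal length needs almost the whole range of the standard imset. On the other hand, an arbitrarily small constant fraction of extra components permits a unique representative which is both zero-one and polynomially sparse.

Two ranges are not settled. For $r=0$ and $k>n-2\sqrt{n\ln n}$, the optimal weight is polynomial, but Theorem 2 does not give its exact order. For $k<\sqrt n$ and super-polynomial redundancy below $9n^52^{n/k}$, we do not know whether Theorem 1 is sharp up to a polynomial factor.

The lower bounds use graphs with large parent sets. It would be of interest to determine the corresponding trade-off for the degree-bounded polytopes of [1], and to find linear constraints for the representatives of Section 6.1.

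## Appendix A. An estimate of the expected load

**Lemma 6.** *For $1\le h\le a\le n$, put*
$$E_a=\sum_{j=0}^{n-a}\binom{n-a}j\binom ah\Big/\binom{n-j}h .$$
*Then $E_a\le7M$. If $a\ge2h$, then also $E_a\le\sqrt{8h}\,M\binom ah2^{-a}$.*

**Proof.** Substitute the beta integral $\binom mh^{-1}=h\int_0^1z^{h-1}(1-z)^{m-h}\,dz$ with $m=n-j$, and sum over $j$. This gives
$$E_a=h\binom ah\int_0^1z^{h-1}(1-z)^{a-h}(2-z)^{n-a}\,dz=h\int_0^1z^{h-1}(2-z)^n\,\beta(y)\,dz,\tag{9}$$
where
$$y=\frac{1-z}{2-z}\in[0,\tfrac12],\qquad\beta(y)=\binom ahy^{a-h}(1-y)^h .$$
We use the Stirling-type bound [8, Chapter 10, Lemma 7]
$$\binom{n+h}h\ge\sqrt{\frac{n+h}{8nh}}\cdot\frac{(n+h)^{n+h}}{n^nh^h}.$$
It implies
$$h\int_0^2z^{h-1}(2-z)^n\,dz=\frac{2^{n+h}}{\binom{n+h}h}\le\sqrt{8h}\,M.\tag{10}$$
If $a\ge2h$, then $\beta$ is increasing on $[0,\frac12]$, so $\beta(y)\le\binom ah2^{-a}$. The second claim follows from (9) and (10).

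For the first claim, split the last integral in (9) at $z=1/2$.

For $z\le1/2$ we have $y\ge1/3$, so $y(1-y)\ge2/9$. The number $\beta(y)$ is a binomial probability. For $|\theta|\le\pi$,
$$|1-y+ye^{\mathrm i\theta}|^2=1-4y(1-y)\sin^2(\theta/2)\le e^{-4y(1-y)\theta^2/\pi^2}.$$
Fourier inversion yields
$$\beta(y)\le\frac1{2\pi}\int_{-\infty}^{\infty}e^{-2ay(1-y)\theta^2/\pi^2}\,d\theta=\sqrt{\frac{\pi}{8ay(1-y)}}\le\sqrt{\frac{9\pi}{16h}} .$$
By (10), this part contributes at most $\sqrt{9\pi/2}\,M<4M$.

For $z\ge1/2$, change the variable to $y$. Since $|dz|=(2-z)^2|dy|$ and $(2-z)(1-y)=1$, the integrand, including the factor $h$, becomes
$$z^{h-1}(2-z)^{n+1}\cdot h\binom ahy^{a-h}(1-y)^{h-1}.$$
The factor before the dot is at most $M(2-z)/z\le3M$. The factor after it has integral $1$ over $0\le y\le1$. This part contributes at most $3M$, and so $E_a\le7M$. □
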